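# Smoothed Convergence of Coalition Formation with a Bounded Number of Coalitions: Local Max-$k$-Cut on Complete Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When coalition surplus is paid through symmetric pair values, better responses always terminate, but they can take exponentially long. We study when noise in these values removes the obstacle. Suppose that $n$ participants choose among $k$ coalitions or train alone, and that all pair values are independent, with densities at most $\phi$ and mean absolute values at most one. We prove that, with probability at least $1-1/n$, every strict better-response sequence from every start has at most $\phi n^{c_k}$ moves, where $c_k=(8k)^{8k}$. In particular, FLIP for Max-$k$-Cut on complete graphs has polynomial smoothed complexity for every fixed $k$. This was known for $k\le3$ and was left open for larger $k$ by Bibak, Carlson and Chandrasekaran. The exponent must grow with $k$. For independent standard Gaussian values and $180\le k\le n^{1/200}$, with high probability some start and move order produce at least $n^{k/1500}$ moves. Thus the longest sequence in the Gaussian game is polynomially bounded exactly when the permitted number of coalitions is bounded.

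## 1 Introduction

In clustered federated learning, each coalition of participants trains its own model. Hasan [1] rewards participants through symmetric pair values that respect the coordinator's budget. He proposes to compute an approximate correlation clustering and then let participants make profitable moves until none remains. An exact potential guarantees termination and preserves a welfare bound. One of his open questions asks for a polynomial bound on convergence.

For arbitrary pair values, better responses can take exponentially long [2]. Two features of the application suggest a better outcome. The values are estimated from training runs and are therefore noisy. Moreover, a coordinator often hosts a fixed number $k$ of models, as in IFCA [3]. We ask whether independent noise and a fixed $k$ force fast convergence, however the participants take turns.

For $k\le3$, smoothed analyses of local search answer this question [4, 5]. A new difficulty appears at $k=4$. With three coalitions, any two moves involve a common coalition. With four, moves between coalitions 1 and 2 have no effect on the gains from moves between coalitions 3 and 4. A sequence can therefore interleave several processes that run at different speeds and barely interact.

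We prove three results.

1. For every fixed $k$, if all pair values are independent with bounded densities and first moments, then with high probability all better-response sequences have polynomial length (Theorem 4.4). The proof separates the interleaved processes and removes one coalition at a time.
2. For independent standard Gaussian values and $180\le k\le n^{1/200}$, the longest sequence has length $n^{\Omega(k)}$ with high probability (Theorem 5.3). No unbounded number of coalitions, however slowly it grows, admits a polynomial bound for all sequences.
3. Under the same noise assumption as in the first result, approximation followed by stabilization within $k$ hosted coalitions takes polynomially many moves. For budget-feasible values, it retains Hasan's welfare bound against the unrestricted optimum (Corollary 6.1).

## 2 Related Work

The potential for symmetric additively separable hedonic games is due to Bogomolnaia and Jackson [6]. Computing a Nash-stable partition in these games is PLS-complete [2, 7]. With $k$ coalitions, better response is the FLIP algorithm for Max-$k$-Cut with negated weights.

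Smoothed analysis [8] measures running time after random perturbation. For Max-Cut on arbitrary graphs, Etscheid and Röglin [9] proved a quasi-polynomial bound, which Chen et al. [10] improved. Angel, Bubeck, Peres and Wei [4] obtained a polynomial bound on complete graphs.

The closest work is by Bibak, Carlson and Chandrasekaran [5]. They proved a polynomial bound for $k=3$ on complete graphs and the bound $\phi n^{O(k^2\log(kn))}$ for general $k$ on arbitrary graphs. They left larger constants $k$ on complete graphs open. Boodaghians, Kulkarni and Mehta [11] proved a polynomial bound for complete network coordination games with a fixed number of strategies. Their model perturbs the payoff of every strategy pair independently. As noted in [5], it does not cover Max-$k$-Cut, where two participants have the same value in whichever coalition they meet.

We use the rank method of [9], the cancellation along cycles of [5, 11], and the observation in [4] that a rarely moving participant distinguishes the moves made before and after it. The new ingredient is Lemma 4.3. It finds large rank in a compressed version of the sequence, which need not be a block of consecutive moves.

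Michel and Scott [12] proved a superpolynomial smoothed lower bound for moves of up to three vertices on sparse graphs. We borrow their idea of tuning a counter through random subset sums [13]. Our construction has to operate the counter by single moves while all pairs interact. Lemma 5.1 is a version of the known multidimensional subset-sum phenomenon [14], proved here for completeness.

## 3 Coalition and Noise Model

### 3.1 Hosted coalitions and better responses

Let $\mathcal N=\{1,\dots,n\}$, let $n,k\ge2$, and let $v_{ij}=v_{ji}$ be the pair values. A profile $\sigma\in\{0,1,\dots,k\}^n$ gives each participant a label. Labels $1,\dots,k$ are the hosted coalitions, and every participant with label $0$ trains alone. Let $e_1,\dots,e_k$ be the unit vectors of $\mathbb R^k$, and put $e_0=0$. Utilities and the potential are

$$
U_i(\sigma)=\sum_{j\ne i}v_{ij}\langle e_{\sigma_i},e_{\sigma_j}\rangle,
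\qquad
P_v(\sigma)=\sum_{i<j}v_{ij}\langle e_{\sigma_i},e_{\sigma_j}\rangle .
$$

A move changes one participant's label. Its *gain* is the change in that participant's utility, which equals the change in $P_v$.

**Definition 3.1 (Runs and stability).** A *run* is a sequence of successive moves with strictly positive gains. A profile is *$k$-stable* if it admits no such move. We write $\Lambda_k(v)$ for the greatest length of a run, over all initial profiles.

Runs that avoid label $0$ are exactly the FLIP sequences for Max-$k$-Cut with weights $-v_{ij}$. Every strict better-response sequence in the game of [1] that never has more than $k$ coalitions can also be written as a run. This includes sequences that require destination consent.

### 3.2 Noisy pair values

**Assumption 3.2 (Independent noise).** The values $v_{ij}$, $i<j$, are independent. Each has a density bounded by $\phi\ge1$ and satisfies $\mathbb E|v_{ij}|\le1$.

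The distributions may differ between pairs. The assumption includes the complete-graph model of [4, 5], in which values lie in $[-1,1]$, and it includes standard Gaussian values.

## 4 Polynomial Convergence for a Fixed Number of Coalitions

### 4.1 Sketches and loops

Fix a run with $T$ moves. Suppose that move $t$ takes participant $i$ from label $a$ to label $b$ at profile $\sigma$. Its gain is $\langle g_t,v\rangle$, where $g_t$ vanishes on pairs not containing $i$ and

$$
g_t(\{i,w\})=\langle e_b-e_a,e_{\sigma_w}\rangle . \tag{1}
$$

For $Q\subseteq\{1,\dots,k\}$, the *$Q$-projection* of a profile replaces every label outside $Q$ by $0$. If $a,b\in Q\cup\{0\}$, then (1) can be evaluated at the projected profile.

**Definition 4.1 (Sketches and loops).** A *$Q$-sketch* of the run is a sequence of profiles in $(Q\cup\{0\})^n$ in which each *step* changes one participant's label. Some steps are designated *genuine* and are assigned, in order, to distinct moves of the run. A genuine step has the same participant, old label and new label as its move. The profile before the step is the $Q$-projection of the profile before the move. The length $|\Gamma|$ of a sketch $\Gamma$ is its number of steps.

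A step from $a$ to $b$ has *displacement* $e_b-e_a$. A *loop* of participant $i$ is a nonempty set of genuine steps of $i$ with total displacement zero that is a union of at most two blocks of consecutive steps of $i$. Its *vector* is the sum of the corresponding $g_t$. The *rank* of a sketch is the dimension of the span of its loop vectors.

**Lemma 4.2 (Loop vectors).**

1. For each loop vector $z$, the number $\langle z,v\rangle$ is positive and at most the total gain of the run. In particular, $z\ne0$.
2. A loop vector is determined by the positions of its steps and the list of triples (participant, old label, new label) of the sketch.
3. If the loop vectors of participant $i$ span a space of dimension $r_i$, then the sketch has rank at least $\frac14\sum_i r_i$.

*Proof.* The first claim holds because all gains are positive. For the second, a participant with no step has a constant label, so its entry vanishes by (1) and zero displacement. The list determines the label of every other participant at all times.

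For the third, choose for each $i$ a set of $r_i$ coordinates $\{i,w\}$ onto which its loop space projects surjectively. Color the participants red or blue independently and uniformly, and keep only coordinates whose endpoints have different colors. The loop spaces of the red participants then have disjoint supports. Each chosen coordinate has $i$ red and $w$ blue with probability $1/4$. The expected sum of the dimensions of these projected spaces is therefore at least $\frac14\sum_i r_i$. ∎

### 4.2 Long runs have sketches of large rank

Divide the steps of a sketch into consecutive intervals, called *cells*, and fix a set $M$ of *tracked* participants. A *visit* is the nonempty set of steps of one tracked participant in one cell. It is *plain* if all its steps are genuine. Put

$$
\kappa=k+1,\qquad K=(4\kappa)^7 .
$$

**Lemma 4.3 (Elimination of labels).** Let $\delta>0$, and suppose that every sketch of the run of length at most $T$ has rank at most $\delta$ times its length. Let $\Gamma$ be a $Q$-sketch of length $\ell\le T$, with any cells and tracked set $M$. Let $\nu$ be the number of plain visits, and let $E$ be $|M|$ plus the number of other visits. Then

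$$
\nu\le K^{|Q|}(\delta\ell+E).
$$

*Proof.* We use induction on $|Q|$. The claim is trivial if $\Gamma$ has no steps, which covers $Q=\emptyset$. Put $\Theta=\delta\ell+E$.

**Step 1: a tree of intervals.** We build a tree whose nodes are intervals of cells. The root contains all cells, and the leaves are the single cells. Assign the labels of $Q$ to successive depths in cyclic order.

Let $G$ be a node with at least two cells, and let $a$ be the label of its depth. Consider all participants, tracked or not, that have label $a$ at exactly one of the two ends of $G$. The *hull* of such a participant is the smallest interval of cells containing its steps in $G$.

Select a hull whose last cell is earliest, and call that cell a *pivot*. Discard all hulls containing the pivot, and repeat. Every hull then contains a pivot. Each selected hull starts after the preceding pivot and ends at its own. If there are no hulls, use the first cell of $G$ as the only pivot. The children of $G$ are the pivots and the maximal intervals containing no pivot.

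A *piece* is the nonempty set of steps of one participant in one node. The same set may arise at several nested nodes, and we call the deepest of them its *home*. Either the home is a leaf, or the piece splits there into at least two child pieces. Thus each participant's pieces form a tree, and there are at most $2\ell$ pieces in total. Distinct pieces of one participant have distinct homes.

A piece is *displaced* if its total displacement is nonzero. It is *simple* if all its steps are genuine and it never returns to a label, including its initial label. We record two facts.

**(F1)** *A displaced piece arises at no more than $k$ internal nodes.* Its displacement has a nonzero coordinate $a\in Q$. At an internal node with label $a$, its hull contains a pivot. The piece therefore splits there or passes to a leaf.

**(F2)** *If a simple piece arises at depth $d$, all its steps lie in leaves of depth at most $d+k^2$.* It has at most $k$ steps, and it and all its subpieces are displaced. Apply (F1) at most $k$ times.

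**Step 2: a sketch for every node.** Put $D=3\kappa^3$. For a node $G$, form a $Q$-sketch $\Gamma_G$ from the part of $\Gamma$ inside $G$. Keep the steps in all leaves at most $D$ levels below $G$. Replace each internal node exactly $D$ levels below $G$ by one nongenuine step for each participant displaced there. The replacement has the same net effect, so the profiles at retained steps are unchanged. Also $|\Gamma_G|\le\ell$.

Each original step is kept for at most $D+1$ nodes. By (F1), the number of replacement steps, summed over all $G$, is at most $2k\ell$. Hence

$$
\sum_G|\Gamma_G|\le(D+1+2k)\ell\le4\kappa^3\ell . \tag{2}
$$

Let $r(i,G)$ be the dimension of the loop space of $i$ in $\Gamma_G$. The rank hypothesis and Lemma 4.2 give

$$
R:=\sum_{G}\sum_i r(i,G)\le16\kappa^3\delta\ell . \tag{3}
$$

**Step 3: few tracked pieces are not simple.** Call a piece *complex* if it belongs to a tracked participant and is not simple. The parent of a complex piece is complex. Let $X$ be the number of complex pieces.

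Consider a minimal complex piece of participant $i$, with home $G$. If it has a nongenuine step, minimality makes it a visit that is not plain. Otherwise it returns to a label and so contains a block of consecutive steps that is a loop. In this case, either $G$ is a leaf or all child pieces are simple. By (F2), the loop is kept in $\Gamma_G$, and $r(i,G)\ge1$. There are thus at most $E+R$ minimal complex pieces.

Call a complex piece *unary* if it has exactly one complex child. At most $2(E+R)$ complex pieces are not unary. The unary pieces form at most $2(E+R)$ maximal chains.

Put $s=2\kappa^2$, and take consecutive unary pieces $I_1\supset\dots\supset I_s$ of a participant $i$. We claim that there are $p<p'$ such that $I_p$ and $I_{p'}$ have equal displacement and all pieces strictly between them are displaced. If at least two of the pieces have displacement zero, take two successive such pieces. Otherwise $\kappa^2$ consecutive pieces are displaced. There are fewer than $\kappa^2$ nonzero displacements, so two of them agree.

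Let $G$ be the home of $I_p$. The set $I_p\setminus I_{p'}$ is a union of simple pieces. By (F1), these arise at most $sk$ levels below $G$. Since $sk+k^2\le D$, (F2) shows that all their steps are kept in $\Gamma_G$. They form a prefix and a suffix of the steps of $i$, one of which may be empty, and their total displacement is zero. They are therefore a loop, and $r(i,G)\ge1$.

Divide each maximal chain into groups of $s$ pieces and a remainder. There are at most $R$ full groups. Consequently,

$$
X\le2(E+R)+sR+2s(E+R)\le8\kappa^2(E+R)\le128\kappa^5\Theta . \tag{4}
$$

**Step 4: few simple children use the label of their parent node.** Fix an internal node $G$ with label $a$. Let $M_G$ be the set of participants that have a complex piece with home $G$. For $i\in M_G$, let $x(i,G)$ count the complex children of this piece. Let $y(i,G)$ count its simple children that contain a step entering or leaving $a$. We show that

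$$
y(i,G)\le6k\bigl(r(i,G)+x(i,G)+1\bigr). \tag{5}
$$

The complex children divide the simple children into at most $x(i,G)+1$ stretches. Within a stretch, the steps of $i$ are consecutive, genuine and kept in $\Gamma_G$. Suppose that $y'$ children in a stretch have a step entering or leaving $a$. For some label $b\ne a$, at least $y'/k$ of them have a step between $a$ and $b$, in either direction. Arrange these children in consecutive groups of six, discarding the remainder.

For each group, choose such a step $t$ in its first piece and such a step $t'$ in its last. Participant $i$ has label $a$ on one side of $t$ and label $b$ on the other, and the same holds at $t'$. Its steps between the two moments at $a$ form a loop with vector $z_a$. Those between the two moments at $b$ form a loop with vector $z_b$. The loops can differ only in $t$ and $t'$, and (1) gives

$$
(z_a-z_b)(\{i,w\})
=\bigl\langle e_a-e_b,\ e_{\sigma_w(t')}-e_{\sigma_w(t)}\bigr\rangle , \tag{6}
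$$

where $\sigma_w(t)$ is the label of $w$ at step $t$.

At least four children of $G$ lie strictly between those containing $t$ and $t'$. No two nonpivot children are adjacent, so two consecutive pivots lie there. The selected hull of the second pivot therefore lies entirely between $t$ and $t'$. Its owner $w$ has no step in $G$ outside this hull, so $w\ne i$. Moreover, $w$ has label $a$ at exactly one of $t,t'$. Its indicator of label $b$ either stays fixed or changes in the opposite direction. Hence (6) is nonzero.

Choose one such owner for every group in every stretch. The groups occupy disjoint time intervals, so (6) vanishes at the owners chosen for other groups. The vectors $z_a-z_b$ of the groups are thus linearly independent. Each stretch supplies at least $y'/(6k)-1$ groups, which proves (5).

We have $\sum_G\sum_{i\in M_G}(1+x(i,G))\le2X$. Combining this with (3)–(5),

$$
Z:=\sum_G\sum_{i\in M_G}\bigl(1+x(i,G)+y(i,G)\bigr)
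\le2X+6k(R+2X)\le1700\kappa^6\Theta . \tag{7}
$$

**Step 5: remove the label.** For an internal node $G$ with label $a$, project $\Gamma_G$ to $Q\setminus\{a\}$. Steps entering or leaving $a$ cease to be genuine, and steps that no longer change the profile are deleted. The result is a $(Q\setminus\{a\})$-sketch. Use the nonempty parts coming from the children of $G$ as its cells, and track $M_G$.

For $i\in M_G$, every simple child that avoids $a$ becomes a plain visit. Every visit that is not plain comes from a child counted by $x(i,G)$ or $y(i,G)$. The parameters $E$ of these new sketches therefore sum to at most $Z$.

Let $S$ be the total number of simple children of complex pieces. At most $Z$ of them fail to become plain visits. The induction hypothesis, (2) and (7) give

$$
S\le Z+K^{|Q|-1}\bigl(4\kappa^3\delta\ell+Z\bigr)
\le3401\kappa^6K^{|Q|-1}\Theta .
$$

Finally, each plain visit of $\Gamma$ is a complex piece or lies in a maximal simple piece. A maximal simple piece of a tracked participant is its root piece or a child of a complex piece, and it contains at most $k$ visits. Therefore

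$$
\nu\le X+k(|M|+S)\le K^{|Q|}\Theta .\qquad ∎
$$

### 4.3 The convergence bound

**Theorem 4.4 (Polynomial smoothed convergence).** Under Assumption 3.2, with probability at least $1-1/n$,

$$
\Lambda_k(v)\le\phi\,n^{c_k},\qquad c_k=(8k)^{8k}.
$$

*Proof.* If $n\le2K^k$, there are at most $(k+1)^n\le n^{2kK^k}\le n^{c_k}$ profiles, and a run repeats none. Assume that $n>2K^k$, and put

$$
\delta=\frac1{2K^k},\qquad \varepsilon=\phi^{-1}n^{-13/\delta}.
$$

Every run with $T=n^2$ moves has a sketch of some length $1\le\ell\le n^2$ and rank greater than $\delta\ell$. Otherwise, apply Lemma 4.3 to the run itself, with one cell per move and all participants tracked. This gives $n^2\le n^2/2+K^kn$, a contradiction.

Suppose that such a run has total gain at most $\varepsilon$. Its sketch then has $r=\lfloor\delta\ell\rfloor+1\le\ell$ linearly independent integer loop vectors with

$$
\langle z_1,v\rangle,\dots,\langle z_r,v\rangle\in(0,\varepsilon]. \tag{8}
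$$

There are at most $(n\kappa^2)^\ell\le n^{3\ell}$ lists of steps. A loop is specified by four endpoints, giving at most $n^8$ choices. By Lemma 4.2, $(z_1,\dots,z_r)$ belongs to a family of at most $n^{11\ell}$ tuples that does not depend on $v$.

For a fixed linearly independent tuple, choose $r$ coordinates on which its determinant is nonzero, and condition on all other pair values. The determinant is an integer, so the joint density of the $r$ forms is at most $\phi^r$. Thus (8) has probability at most $(\phi\varepsilon)^r\le n^{-13\ell}$. The union over all tuples and all $\ell$ has probability at most $\sum_{\ell\ge1}n^{-2\ell}\le2/n^2$.

Outside this event, every $n^2$ consecutive moves of every run gain more than $\varepsilon$. The total gain of a run is at most $\sum_{i<j}|v_{ij}|$. By Markov's inequality, this exceeds $n^3$ with probability at most $1/(2n)$. With probability at least $1-1/n$, we obtain

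$$
\Lambda_k(v)\le n^2\left(\frac{n^3}{\varepsilon}+1\right)
\le2\phi\,n^{5+26K^k}\le\phi\,n^{c_k}.\qquad ∎
$$

**Corollary 4.5 (Local Max-$k$-Cut).** Fix $k$. On the complete graph with independent weights in $[-1,1]$ of density at most $\phi$, with probability at least $1-1/n$ every execution of FLIP for Max-$k$-Cut has $O(\phi n^{c_k})$ steps.

*Proof.* Negate the weights and apply Theorem 4.4, with density bound $\max\{1,\phi\}\le2\phi$, to runs that avoid label $0$. ∎

## 5 Growth of the Exponent

In this section, all pair values are independent standard Gaussians. We select a small set of active participants and make them operate a counter. Stationary participants adjust the gains of individual moves. Their contributions cancel along a closed route, so the active participants need a separate selection argument.

### 5.1 Two selection lemmas

Let $(\mathcal E_\theta)$ be a finite family of events of positive probability. For independent, identically distributed random indices $\theta,\theta'$, put

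$$
\rho=\frac{\Pr(\mathcal E_\theta\cap\mathcal E_{\theta'})}{\Pr(\mathcal E_\theta)\Pr(\mathcal E_{\theta'})}.
$$

The variable $\mathbb E_\theta[\mathbf 1_{\mathcal E_\theta}/\Pr(\mathcal E_\theta)]$ has mean one and second moment $\mathbb E\rho$. Chebyshev's inequality gives

$$
\Pr(\text{no }\mathcal E_\theta\text{ occurs})\le\mathbb E\rho-1 . \tag{9}
$$

**Lemma 5.1 (Selection of stationary participants).** Let $h\in\mathbb R^d$ and $0<\eta<1$. Take $r$ groups, each of $g$ independent standard Gaussian vectors in $\mathbb R^d$, with the groups also independent. Suppose that

$$
r\ge(\|h\|_2+\sqrt d)^2,\qquad r\ge2d\ln(2\sqrt r/\eta).
$$

Except with probability at most $e^{7r/g}-1$, one can choose a vector from each group so that the sum is within $\eta$ of $h$ in every coordinate.

*Proof.* A fixed choice succeeds with probability at least $e^{-1/2}(2\eta)^d(2\pi r)^{-d/2}$. Suppose that two choices share $u$ vectors. If $u=0$, then $\rho=1$. If $1\le u\le r/2$, conditioning on the shared vectors gives

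$$
\rho\le e^{1/2}\bigl(r/(r-u)\bigr)^{d/2}\le e^{2u}.
$$

If $u>r/2$, then $\rho\le e^{1/2}(2\sqrt r/\eta)^d\le e^{2u}$. For uniform choices, $u$ is binomial with parameters $r$ and $1/g$. Hence $\mathbb E\rho\le e^{7r/g}$, and (9) applies. ∎

For the second lemma, let $q\ge1$ be an integer, let $b\ge(3q)^4$ be even, and put

$$
N=(2q+1)b,\qquad \varepsilon=b^{-q/4}.
$$

Fix two participants $x,y$ and $N$ disjoint pools of $g$ other participants each. A *team* contains one member from each pool. A *schedule* consists of $2q$ edge-disjoint perfect matchings of the team, with each matched pair ordered.

Define an antisymmetric matrix $c$ on the team together with $x,y$. Set $c_{ji}=2$ for every matched pair $(i,j)$, and set $c_{ix}=c_{iy}=1$ for every member $i$. Entries not determined by these rules and antisymmetry are zero. The *balances* $Y_i=\sum_jc_{ij}v_{ij}$, including $Y_x$ and $Y_y$, sum to zero.

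**Lemma 5.2 (Selection of a team).** Suppose that $\beta\ge0$ and $\beta+3\varepsilon\le(N+1)^{-2}$. Except with probability at most $e^{2N^4/g}-1$, some team and schedule satisfy

$$
Y_i\in[\varepsilon,3\varepsilon]\ \text{ for every member }i,
\qquad
Y_y\in[\beta+\varepsilon,\beta+3\varepsilon]. \tag{10}
$$

*Proof.* **A random candidate.** Choose a team uniformly. A fixed grouping of the pools divides it into $2q+1$ parts of size $b$. By Walecki's classical construction, the complete graph on these parts decomposes into $q$ Hamilton cycles.

For each of these cycles, order every part uniformly and independently. Go around the cycle $b$ times, visiting the first member of each part, then the second, and so on. This gives $q$ edge-disjoint Hamilton cycles on the team. Since $N$ is even, each splits into two perfect matchings. Order the matched pairs by any fixed rule.

Each cycle consists of $2q+1$ bijections between parts, and any $2q$ of them are independent and uniform. A uniform bijection contains $u$ prescribed edges with probability at most $(e/b)^u$. In each cycle, omit the bijection with the fewest prescribed edges. It follows that, given the team, any edge set $F_0$ satisfies

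$$
\Pr(F_0\text{ is contained in the schedule})\le(e/b)^{|F_0|/2}. \tag{11}
$$

**One candidate.** Let $H$ be the graph of nonzero entries of $c$, and let $\mathcal E$ be the event (10). The $N+1$ balances other than $Y_x$ form a centered Gaussian vector with covariance $C$. For any coefficients $\alpha_i$,

$$
\operatorname{Var}\Bigl(\sum_i\alpha_iY_i\Bigr)=\sum_{\{i,j\}\in H}c_{ij}^2(\alpha_i-\alpha_j)^2 . \tag{12}
$$

If a path joins $i$ to a vertex with coefficient zero, then (12) is at least $\alpha_i^2/(N+1)$. Taking $\alpha_x=0$ shows that all eigenvalues of $C$ are at least $(N+1)^{-2}$. Every point $\xi$ of the box (10) therefore has $\xi^\top C^{-1}\xi\le1$. With $\lambda=2\varepsilon/\sqrt{2\pi}$,

$$
\Pr(\mathcal E)\ge e^{-1/2}\lambda^{N+1}(\det C)^{-1/2}. \tag{13}
$$

**Two candidates.** Suppose that two candidates share a set $J$ of $j$ members and $f$ schedule edges. If $j=0$, their events are independent. Let $j\ge1$. Their common variables are indexed by the set $F$ consisting of those $f$ edges and the edges from $J$ to $x,y$.

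Let $C_0$ be the covariance of the balances of the first team's members outside $J$. Conditioning on $v_F$ does not change it. All balances have variance at most $N$, so

$$
\det C\le N^{j+1}\det C_0 . \tag{14}
$$

Let $m$ be the number of components of $H-F$ that do not contain $x$. Each meets $J\cup\{y\}$, so $m\le j+1$. Drop one balance indexed by $J\cup\{y\}$ from each of these components.

Apply (12) to $H-F$. Conditional on $v_F$ and on all other retained balances, every retained balance has variance at least $1/(N+1)$. Given $v_F$, the covariance of the retained balances thus has determinant at least $(N+1)^{-(j+1)}\det C_0$. Hence

$$
\Pr(\mathcal E\mid v_F)\le\lambda^{N+1-m}(N+1)^{(j+1)/2}(\det C_0)^{-1/2}.
$$

Together with (13) and (14), this gives $\rho\le2(2N+2)^{j+1}\varepsilon^{-m}$.

Every nontrivial cut of the schedule graph contains at least $2q$ edges. Deleting $f$ edges therefore leaves at most $1+f/q$ components. If $j<N$, an unshared member is still adjacent to both $x$ and $y$, so $m\le f/q$. If $j=N$, then $m\le f/q+2$, and $\varepsilon^{-2}\le2^N$. In both cases $\varepsilon^{-m}\le2^jb^{f/4}$, and so

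$$
\rho\le N^{3j}b^{f/4}.
$$

The first schedule has at most $qj$ edges inside $J$. Summing (11) over their subsets bounds the expectation of $b^{f/4}$ over the second schedule by

$$
\bigl(1+\sqrt e\,b^{-1/4}\bigr)^{qj}\le2^j .
$$

Finally, $j$ is binomial with parameters $N$ and $1/g$. Thus $\mathbb E\rho\le\mathbb E(2N^3)^j\le e^{2N^4/g}$, and (9) applies. ∎

### 5.2 A counter operated by single moves

**Theorem 5.3 (Lower bound on the exponent).** Let the pair values be independent standard Gaussians, and let $180\le k\le n^{1/200}$. With probability $1-o(1)$ as $n\to\infty$, uniformly in $k$, there is a run of length at least $n^{k/1500}$ that never uses label $0$.

*Proof.* Take $n$ large, and put

$$
B=\lfloor n^{1/200}\rfloor,\qquad q=\lfloor k/6\rfloor,\qquad b=2B^{16}.
$$

Define $N$ and $\varepsilon$ as in Lemma 5.2. Then $30\le q\le B/6$, $N+1\le B^{18}$ and $\varepsilon\le B^{-4q}$. For $1\le\ell\le q$, set

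$$
\beta_\ell=4qB(N+1)\varepsilon\,(B+1)^{\ell-1}.
$$

These numbers satisfy

$$
\beta_\ell-B\sum_{m<\ell}\beta_m=\beta_1,
\qquad
\beta_q+3\varepsilon\le2B^{18-2q}\le(N+1)^{-2}. \tag{15}
$$

**Participants and stations.** We use $6q-2$ labels, called *stations*: a depot, $4q-3$ waypoints, and two stations $S_\ell^0,S_\ell^1$ for each $\ell\le q$. All unused participants stay at one further label.

Digit $\ell$ of the counter has $B$ participants, called its *clerks*. It has value $d\in\{0,\dots,B\}$ when its first $d$ clerks are at $S_\ell^1$ and the others are at $S_\ell^0$.

For each clerk $x$ of a digit $\ell$ and each clerk $y$ of a digit $m<\ell$, select a team $T_{xy}$ by Lemma 5.2. Use $\beta=\beta_m$, $g=B^{80}$, and separate pools for different teams. There are at most $B^4$ teams, so all selections succeed with probability $1-o(1)$. The pools contain at most $B^{102}$ participants. With probability $1-o(1)$, all values among clerks and pool members also have absolute value at most $B$.

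The clerks and selected team members are the *active* participants. There are at most $B^{23}$ of them. Initially, every digit is zero and every team is at the depot.

**One increment.** Let $\ell$ be the lowest digit whose value is below $B$, and let $x$ be its first clerk at $S_\ell^0$. A *migration* moves all members of a team, one at a time, to another station. Perform the following operations.

1. The teams $T_{xy}$ migrate, one after another, from the depot to $S_\ell^0$. Within each lower digit, take the clerks $y$ in increasing order.
2. Clerk $x$ moves to $S_\ell^1$.
3. Process the teams in reverse order. If $y$ belongs to digit $m$, team $T_{xy}$ migrates to $S_m^1$, and then $y$ moves to $S_m^0$. The team migrates through all waypoints and back to the depot before the next team starts.

This adds one to a counter in base $B+1$. Each team involved makes $4q$ migrations around a cycle of distinct stations.

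Assign two migrations to each matching of the team's schedule. In the first, the matched pairs move one after another, each in its prescribed internal order. In the second, the order of the pairs is reversed and the order inside each pair is kept.

**Gains of team members.** Split each gain into the contribution of active participants and that of stationary participants. The latter is $h_i(S')-h_i(S)$ for a move from $S$ to $S'$, where $h_i(S)$ is the total value of $i$ for the stationary occupants of $S$. We first prescribe the numbers $h_i(S)$ and then realize them.

Each of a member's $4q$ moves sees the same occupants at its source and destination whenever it occurs. In a migration, teammates that move before $i$ contribute $+v_{ij}$, and those that move after $i$ contribute $-v_{ij}$. Over the two migrations of a matching, only the partner's contribution $\pm2v_{ij}$ remains.

Every other active participant is present both when $i$ enters a station and when $i$ leaves it, or at neither time, with two exceptions. Clerks $x$ and $y$ each leave while the team is present, and they contribute $v_{ix}+v_{iy}$. The reverse order in operation 3 ensures the cancellation for other teams, both at $S_\ell^0$ and at the depot.

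The active contributions around the cycle therefore sum to $Y_i$. Since the stations are distinct, we can choose the $h_i(S)$ so that each move gains $Y_i/(4q)\ge\varepsilon/(4q)$.

**Gains of clerks.** A clerk sees the same arrangement of the other clerks of its digit when it advances and when it resets. For a clerk of digit $\ell$, choose its two stationary contributions so that advancing would gain $\beta_\ell$ with no team present.

When a clerk $y$ of digit $m$ resets, it leaves one team. By (10), it gains $-\beta_m+Y_y\ge\varepsilon$. Since the balances sum to zero, that team has $Y_x\ge-\beta_m-3(N+1)\varepsilon$. When $x$ advances, it leaves all teams $T_{xy}$. By (15), it gains at least

$$
\beta_\ell-B\sum_{m<\ell}\bigl(\beta_m+3(N+1)\varepsilon\bigr)
\ge\beta_1-3qB(N+1)\varepsilon\ge\varepsilon .
$$

**Realizing the stationary contributions.** For each active participant, set one number $h_i(S)$ on its route, and all numbers off its route, to zero. Then $|h_i(S)|\le B^{26}$ throughout.

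Condition on all values among clerks and pool members. The vectors of values between the remaining participants and the active ones are still independent standard Gaussians. At each station, apply Lemma 5.1 with new participants and

$$
r=B^{80},\qquad g=B^{83},\qquad\eta=\varepsilon/(16q).
$$

Its hypotheses hold because $d\le B^{23}$, $\|h\|_2+\sqrt d\le B^{38}$ and $\ln(2\sqrt r/\eta)\le B^2$. At most $B^{164}$ further participants are needed, and all selections succeed with probability $1-o(1)$. Place the selected participants at their stations in the initial profile.

Each gain differs from its prescribed value by at most $2\eta<\varepsilon/(4q)$, so it remains positive. The run performs $(B+1)^q-1\ge n^{k/1500}$ increments. ∎

**Corollary 5.4 (Boundary of polynomial convergence).** Let the pair values be independent standard Gaussians, and let $k(n)\ge2$ be any integer sequence. There is a constant $C$ such that $\Pr(\Lambda_{k(n)}(v)\le n^C)\to1$ if and only if $k(n)$ is bounded.

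*Proof.* The quantity $\Lambda_k(v)$ is nondecreasing in $k$, so the bounded case follows from Theorem 4.4. If $k(n)$ is unbounded, then for any $C$ it infinitely often exceeds a fixed integer $k'>\max\{180,1500C\}$. Apply Theorem 5.3 with $k'$. ∎

## 6 Approximation Followed by Stabilization

We return to the economic model of [1]. Let $W(S)$ be the surplus of coalition $S$. The values $v$ are *weakly budget feasible* if $2\sum_{\{i,j\}\subseteq S}v_{ij}\le W(S)$ for every nonempty $S$. A profile defines a partition in which participants with label $0$ are singletons. For a partition $\Pi$, put

$$
\operatorname{SW}(\Pi)=\sum_{S\in\Pi}W(S),\qquad
R_v(\Pi)=\operatorname{SW}(\Pi)-2P_v(\Pi).
$$

Let $C_v=\sum_{i<j}\max\{-v_{ij},0\}$. The agreement objective of correlation clustering is $C_v+P_v(\Pi)$. Let $\Pi^\star$ maximize welfare over all partitions, with no limit on their number of coalitions.

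**Corollary 6.1 (Polynomial stabilization).** Fix $k$ and suppose that Assumption 3.2 holds. With probability at least $1-1/n$, every maximal run ends within $\phi n^{c_k}$ moves at a $k$-stable profile in which all utilities are nonnegative. If $v$ is weakly budget feasible and the initial partition is an $\alpha$-approximation for maximum agreement, then the final partition $\widehat\Pi$ satisfies

$$
\operatorname{SW}(\widehat\Pi)\ge
\alpha\operatorname{SW}(\Pi^\star)-\alpha R_v(\Pi^\star)-2(1-\alpha)C_v .
$$

*Proof.* Theorem 4.4 bounds the number of moves. Final utilities are nonnegative because label $0$ is available. The welfare calculation is Hasan's [1]. The potential never decreases, so

$$
C_v+P_v(\widehat\Pi)\ge\alpha\bigl(C_v+P_v(\Pi^\star)\bigr).
$$

Budget feasibility gives $\operatorname{SW}(\widehat\Pi)\ge2P_v(\widehat\Pi)$. Substitute $2P_v(\Pi^\star)=\operatorname{SW}(\Pi^\star)-R_v(\Pi^\star)$. ∎

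Swamy's polynomial-time algorithm [15] achieves agreement ratio $0.7666$ in expectation and uses at most six clusters. It therefore supplies an initial partition for every $k\ge6$, a range not covered by the polynomial bounds of [4, 5]. Once $v$ is given, neither stage evaluates a coalition value $W(S)$.

## 7 Scope of the Convergence Claim

Theorem 4.4 needs independent noise on every pair. Step 4 of Lemma 4.3 uses a pair value between two participants chosen by the run, so the proof does not cover sparse graphs. It also does not cover correlated estimation errors. A coordinator that may round the values to a coarse grid can force fast convergence directly, but this changes the game.

A $k$-stable profile excludes profitable moves to a hosted coalition or to training alone. It does not exclude a profitable move to join a participant with label $0$. If no participant has that label, the partition is Nash stable in the sense of [1].

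In Theorem 5.3, the start and the move order depend on the realized values. The theorem rules out a guarantee for all runs, but it does not show that any particular update rule is slow. Finally, the optimal exponent remains undetermined: our bounds place it between $\Omega(k)$ and $k^{O(k)}$.

## 8 Conclusion

With independent noise on all pair values, better response converges in polynomially many moves for every fixed number of coalitions. This establishes polynomial smoothed complexity of FLIP for Max-$k$-Cut on complete graphs and gives a convergence guarantee for Hasan's procedure with a fixed number of hosted models. For Gaussian values, a polynomial guarantee covering all starts and move orders fails as soon as the permitted number of coalitions is unbounded.
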